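\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{The Two Ergodic Values of Subgradient Descent-Ascent\\ under a Finite Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider projected subgradient descent-ascent with bounded subgradients and with step sizes that are square summable but not summable. When a saddle-point exists, Ouyang proved that two sequences converge to the saddle value: the weighted average $A_k$ of the function values, and the function value $B_k$ at the weighted average of the iterates. We study how much of this survives for a continuous convex-concave function on closed convex subsets of Hilbert spaces, assuming only that its dual and primal values $d^*\le p^*$ are finite.

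The two sequences behave differently. The cluster points of $A_k$ form a subinterval of $[d^*,p^*]$ that does not depend on the initial point, the step sizes or the choice of subgradients. Every closed subinterval occurs for some analytic function of two real variables. In contrast, the limit of $B_k$ can depend on the initial point, and in an infinite-dimensional example every run satisfies $\limsup B_k\ge p^*+(p^*-d^*)/(2\pi)$. The excess is never more than $\frac49(p^*-d^*)$, and the logarithmic means of $B_k$ always approach $[d^*,p^*]$. In another infinite-dimensional example, $A_k$ and the Tikhonov-regularized values converge to different numbers. Finally, every first-order method, even a randomized one, that finds the value of all Lipschitz problems on the quadrant with no duality gap must diverge on one with a finite gap.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$. For $z=(x,y)$ we put $\norm{z}^2=\norm{x}^2+\norm{y}^2$. Let $f:X\times Y\to\R$ be continuous, convex in $x$ and concave in $y$. Its \emph{primal} and \emph{dual values} are
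\[
p^*=\inf_{x\in X}\sup_{y\in Y}f(x,y)\quad\text{and}\quad d^*=\sup_{y\in Y}\inf_{x\in X}f(x,y).
\]
Our standing assumption is that
\begin{equation}\label{eq:finite}
-\infty<d^*\le p^*<+\infty .
\end{equation}
Neither value has to be attained, and the \emph{duality gap} $p^*-d^*$ may be positive.

Let $z^k=(x^k,y^k)$ be the iterates of projected subgradient descent-ascent with step sizes $t_k>0$. We always assume that $\sum t_k=\infty$, that $\sum t_k^2<\infty$, and that the subgradients used are bounded; see Section~\ref{sec:algorithm}. Put $S_{-1}=0$ and
\begin{equation}\label{eq:AB}
S_k=\sum_{i=0}^k t_i,\quad \hat z_k=(\hat x_k,\hat y_k)=\frac1{S_k}\sum_{i=0}^k t_iz^i,\quad
A_k=\frac1{S_k}\sum_{i=0}^k t_if(z^i),\quad B_k=f(\hat z_k).
\end{equation}
If $f$ has a saddle-point, then both $A_k$ and $B_k$ converge to $p^*=d^*$ by \cite[Theorems~3.1 and~3.2]{Ouyang}. Our aim is to find out how far these two theorems extend under \eqref{eq:finite} alone.

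\subsection{Related work}

Ergodic convergence of subgradient iterations for monotone problems that have a solution is classical; see Bruck \cite{Bruck}. Nedi\'c and Ozdaglar \cite{NO} estimated $A_k$ and $B_k$ for a constant step size under boundedness assumptions. Ouyang \cite{Ouyang} removed those assumptions for square summable step sizes, using a saddle-point to bound the iterates.

Less is known when there is no solution. Ryu, Liu and Yin \cite{RLY} showed that strong duality suffices for a function-value analysis of Douglas--Rachford splitting in finite dimension, and they conjectured that it is necessary. The closest work that we know on a positive gap is by Tsuchiya, Louren\c co, Muramatsu and Okuno \cite{TLMO}. For asymptotically feasible pairs of semidefinite programs, they proved that the values of certain regularized problems converge to a number between $d^*$ and $p^*$. They deduced the same for the modified objective values of two infeasible interior-point methods.

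We borrow ideas from two other areas. The proof of Lemma~\ref{lem:comparison} tests two time-averaged trajectories against each other. This is a form of the doubling of variables of Kruzhkov \cite{Kruzhkov} and B\'enilan \cite{Benilan}. Comparisons of the \emph{positions} of discrete and continuous monotone evolutions are standard; see \cite{PS}. The part of the lemma that we believe to be new is the comparison of their \emph{values}. From game theory we take the game of naming the larger number \cite{Wald}, and the use of slow oscillations to destroy a limit value, as in \cite{Vigeral}. The question in Section~\ref{sec:tikhonov} is suggested by the Tauberian theorem for stochastic games \cite{Ziliotto}, which identifies uniform limits of time-averaged and discounted values.

\subsection{Comparison with related work}

We keep the assumptions of \cite{Ouyang} on the step sizes and subgradients. When $p^*=d^*$, both theorems of \cite{Ouyang} remain true without a saddle-point. This is a short consequence of the usual inequalities, in the spirit of \cite{RLY}. Our contributions concern the case $d^*<p^*$.
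\begin{itemize}
\item The set of cluster points of $(A_k)$ is an interval $I(f)\subseteq[d^*,p^*]$ that is the same for every run of the method (Theorem~\ref{thm:invariance}). Unlike \cite{TLMO}, we need neither algebraic structure nor finite dimension. Every closed subinterval of $[d^*,p^*]$ occurs, already in the plane (Theorem~\ref{thm:interval}).
\item Neither property holds for $(B_k)$. Its limit can depend on the initial point (Theorem~\ref{thm:initial}), and in infinite dimension it can leave $[d^*,p^*]$. The largest possible value of $(\limsup B_k-p^*)/(p^*-d^*)$ lies between $\frac1{2\pi}$ and $\frac49$ (Theorems~\ref{thm:B} and~\ref{thm:overshoot}). The inclusion in $[d^*,p^*]$ is restored by taking logarithmic means (Theorem~\ref{thm:B}).
\item In \cite{TLMO}, the limit of the algorithm is identified through a vanishing regularization. For our method the natural candidate is Tikhonov regularization. In infinite dimension it can give a different number, even when both limits exist (Theorem~\ref{thm:tikhonov}).
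\item Divergence cannot be avoided by changing the algorithm. Any first-order method that finds the value of all Lipschitz problems on $\R_+^2$ without a gap oscillates between $d^*$ and $p^*$ on some problem with a finite positive gap (Theorem~\ref{thm:all}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:prelim} introduces two families of problems with a duality gap. Section~\ref{sec:method} states the algorithm and proves the general results on $A_k$ and $B_k$. Section~\ref{sec:examples} contains the counterexamples and the lower bound for arbitrary methods. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\R_+$, $\R_{++}$ and $\N$ for the nonnegative reals, the positive reals and the nonnegative integers, and $r_+=\max\{r,0\}$. The projectors onto $X$ and $Y$ are $\Pro_X$ and $\Pro_Y$. The letter $C$ denotes a constant that may change from line to line.

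By \eqref{eq:finite}, for every $\kappa>0$ there is $\bar z=(\bar x,\bar y)\in X\times Y$ such that
\begin{equation}\label{eq:near}
(\forall (x,y)\in X\times Y)\quad f(\bar x,y)\le p^*+\kappa\quad\text{and}\quad f(x,\bar y)\ge d^*-\kappa .
\end{equation}
Such points will take the place of a saddle-point.

\begin{fact}\label{fact:ratio}
Let $a:Y\to\R_{++}$ and $b:X\to\R_{++}$ be continuous and concave. Then
\[
f_{a,b}(x,y)=\frac{a(y)}{a(y)+b(x)}
\]
is convex-concave. Its pair $(d^*,p^*)$ equals $(0,1)$ if $a$ and $b$ are both unbounded, $(1,1)$ if only $a$ is unbounded, and $(0,0)$ if only $b$ is unbounded.
\end{fact}

\begin{proof}
On $\R_{++}^2$, the expression $a/(a+b)$ is concave and increasing in $a$, and convex and decreasing in $b$. This proves the first claim. The values are obtained by letting $a$ and $b$ tend to their suprema in the two possible orders.
\end{proof}

\begin{example}[Naming the larger number]\label{ex:game}
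Let $\nu$ be a Borel measure on $[1,\infty)$ with unbounded support and $\int\lambda^{-2}\,d\nu(\lambda)<\infty$. Put $q(r)=\min\{r-1,1\}$, $Y=\R_+$, and
\[
X=\Big\{x\in L^2(\nu): x\ge0,\ \int\frac{x(\lambda)}{\lambda}\,d\nu\le1\Big\},\qquad
f_\nu(x,y)=\int\frac{x(\lambda)}{\lambda}\,q\Big(\frac y\lambda\Big)\,d\nu(\lambda).
\]
The function $f_\nu$ is linear in $x$. Since $|q|\le1$ on $\R_+$, its gradient in $x$ has norm at most $(\int\lambda^{-2}d\nu)^{1/2}$. It is concave, nondecreasing and $1$-Lipschitz in $y$.

We have $\sup_yf_\nu(x,y)=\int x(\lambda)\lambda^{-1}d\nu$, so $p^*=0$. Also $f_\nu\ge-1$. For any $N$, take a bounded set $J\subseteq[N,\infty)$ with $\nu(J)>0$ and put $x(\lambda)=\lambda 1_J(\lambda)/\nu(J)$. Then $x\in X$ and $f_\nu(x,y)\le y/N-1$. Hence $d^*=-1$.
\end{example}

\section{Subgradient methods without saddle-points}\label{sec:method}

\subsection{Algorithm}\label{sec:algorithm}

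Starting from $z^0\in X\times Y$, the method computes
\begin{equation}\label{eq:algorithm}
(\forall k\in\N)\quad x^{k+1}=\Pro_X(x^k-t_kg_k)\quad\text{and}\quad y^{k+1}=\Pro_Y(y^k-t_kh_k),
\end{equation}
where, for some $\rho_k\ge0$ and all $(x,y)\in X\times Y$,
\begin{equation}\label{eq:subgrad}
\innp{g_k,x-x^k}\le f(x,y^k)-f(z^k)+\rho_k,\qquad
\innp{h_k,y-y^k}\le f(z^k)-f(x^k,y)+\rho_k .
\end{equation}
We call such a sequence a \emph{run} if $t_k>0$ for all $k$ and, for some $G\in\R_{++}$,
\begin{equation}\label{eq:run}
\sum_kt_k=\infty,\qquad\sum_kt_k^2<\infty,\qquad\sum_kt_k\rho_k<\infty,\qquad\sup_k\norm{(g_k,h_k)}\le G .
\end{equation}
The scheme of \cite{Ouyang} is the case $\rho_k=0$. We allow errors in order to include some other schemes.

\begin{example}\label{ex:variants}
Suppose that $f$ is $G$-Lipschitz and $\norm{(g_k,h_k)}\le G$. Suppose that each of $g_k$ and $h_k$ is an exact partial subgradient at some point of $X\times Y$ within distance $Gt_k$ of $z^k$. Moving that point to $z^k$ changes each of the three terms of the subgradient inequality by at most $G^2t_k$. So \eqref{eq:subgrad} holds with $\rho_k=3G^2t_k$. This covers the Gauss--Seidel variant, in which $h_k$ is computed at $(x^{k+1},y^k)$, and the extragradient method, provided that all subgradients used are bounded by $G$.
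\end{example}

\subsection{Convergence results}

Given a run, put $\omega_k=\frac12G^2t_k^2+t_k\rho_k$ and $E=\sum_k\omega_k<\infty$. The first lemma is standard; compare \cite[Lemma~3.1]{Ouyang}.

\begin{lemma}\label{lem:basic}
For all $(x,y)\in X\times Y$ and $k\in\N$,
\begin{subequations}
\begin{align}
\tfrac12\norm{x^{k+1}-x}^2-\tfrac12\norm{x^k-x}^2&\le t_k\big(f(x,y^k)-f(z^k)\big)+\omega_k,\label{eq:stepx}\\
\tfrac12\norm{y^{k+1}-y}^2-\tfrac12\norm{y^k-y}^2&\le t_k\big(f(z^k)-f(x^k,y)\big)+\omega_k.\label{eq:stepy}
\end{align}
\end{subequations}
Consequently,
\begin{subequations}\label{eq:sum}
\begin{align}
A_k-f(x,\hat y_k)&\le\frac{\norm{x^0-x}^2-\norm{x^{k+1}-x}^2+2E}{2S_k},\label{eq:sumx}\\
f(\hat x_k,y)-A_k&\le\frac{\norm{y^0-y}^2-\norm{y^{k+1}-y}^2+2E}{2S_k}.\label{eq:sumy}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Since $\Pro_X$ is nonexpansive, $\norm{x^{k+1}-x}^2\le\norm{x^k-x}^2+2t_k\innp{g_k,x-x^k}+G^2t_k^2$. With \eqref{eq:subgrad} this gives \eqref{eq:stepx}. Summing and using the concavity of $f(x,\cdot)$ gives \eqref{eq:sumx}. The other two inequalities are symmetric.
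\end{proof}

\begin{lemma}\label{lem:growth}
Every run has the following properties as $k\to\infty$.
\begin{enumerate}
\item\label{g:z} $\norm{z^k}^2\le C(1+S_{k-1})$ and $\limsup\norm{\hat z_k}^2/S_k\le\frac89(p^*-d^*)$.
\item\label{g:A} $d^*+\dfrac{\norm{y^{k+1}}^2}{2S_k}-o(1)\le A_k\le p^*-\dfrac{\norm{x^{k+1}}^2}{2S_k}+o(1)$.
\item\label{g:B} $B_k-A_k\le\dfrac{\norm{\hat y_k}^2-\norm{y^{k+1}-\hat y_k}^2}{2S_k}+o(1)$.
\item\label{g:slow} $A_k-A_{k-1}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\kappa>0$ and $\bar z$ as in \eqref{eq:near}.

\ref{g:z}: Adding the inequalities \eqref{eq:sum} at $(x,y)=\bar z$ gives
\[
\norm{z^{k+1}-\bar z}^2\le\norm{z^0-\bar z}^2+4E+2(p^*-d^*+2\kappa)S_k .
\]
Thus $\norm{z^i}\le C_\kappa+\sqrt{2(p^*-d^*+2\kappa)S_{i-1}}$ for all $i$. Average this bound, use $\sum_{i\le k}t_i\sqrt{S_{i-1}}\le\frac23S_k^{3/2}$, and let $k\to\infty$ and then $\kappa\to0$.

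\ref{g:A}: By \ref{g:z}, $\norm{x^{k+1}-\bar x}^2=\norm{x^{k+1}}^2+O(\sqrt{S_k})$. Hence \eqref{eq:sumx} at $\bar x$ gives
\[
\limsup\big(A_k+\norm{x^{k+1}}^2/(2S_k)\big)\le p^*+\kappa .
\]
Let $\kappa\to0$. The lower bound is symmetric.

\ref{g:B}: Take $y=\hat y_k$ in \eqref{eq:sumy} and use \ref{g:z}.

\ref{g:slow}: By \eqref{eq:subgrad} at $\bar z$, we have $|f(z^k)|\le C+G\norm{z^k-\bar z}+\rho_k$. Therefore $A_k-A_{k-1}=t_k(f(z^k)-A_{k-1})/S_k=O(S_k^{-1/2})$.
\end{proof}

To compare two runs, we regard $S_k$ as time. At time $T$ the natural scale of the iterates is $\sqrt T$. Closeness on this scale does not imply closeness of function values, even for Lipschitz $f$. We therefore carry the value along as a separate unknown.

\begin{definition}\label{def:traj}
Let $T_n\to\infty$. For each $n$, let $z=(x,y):[0,T_n]\to X\times Y$ and $\phi:[0,T_n]\to\R$ be piecewise continuous maps, which may depend on $n$. We call $(z,\phi)$ an \emph{asymptotic trajectory} with horizons $(T_n)$ if $\norm{z(s)}^2\le C(1+s)$ with $C$ independent of $n$ and if, for every $M>0$,
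\begin{subequations}\label{eq:traj}
\begin{align}
\tfrac12\norm{x(s)-\xi}^2-\tfrac12\norm{x(r)-\xi}^2&\le\int_r^s\big(f(\xi,y(\tau))-\phi(\tau)\big)\,d\tau+o(T_n),\label{eq:trajx}\\
\tfrac12\norm{y(s)-\eta}^2-\tfrac12\norm{y(r)-\eta}^2&\le\int_r^s\big(\phi(\tau)-f(x(\tau),\eta)\big)\,d\tau+o(T_n),\label{eq:trajy}
\end{align}
\end{subequations}
uniformly over $0\le r\le s\le T_n$ and $(\xi,\eta)\in X\times Y$ with $\norm{(\xi,\eta)}\le M\sqrt{T_n}$.
\end{definition}

\begin{lemma}\label{lem:runs}
Given a run, put $z(s)=z^k$ and $\phi(s)=f(z^k)$ for $s\in[S_{k-1},S_k)$. Then $(z,\phi)$ is an asymptotic trajectory for any horizons $T_n\to\infty$.
\end{lemma}

\begin{proof}
The growth bound is Lemma~\ref{lem:growth}\ref{g:z}. Let $T=T_n\ge1$, $\norm\xi\le M\sqrt T$ and $\psi(\tau)=f(\xi,y(\tau))-\phi(\tau)$. By \eqref{eq:subgrad}, the integral of $\psi$ over any nonempty subinterval of $[S_{k-1},S_k)\cap[0,T]$ is at least
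\[
-t_k\big(G\norm{\xi-x^k}+\rho_k\big)\ge-C\sqrt T .
\]
Let $r\in[S_{i-1},S_i)$ and $s\in[S_{j-1},S_j)$. If $i=j$, then the left side of \eqref{eq:trajx} vanishes and we are done. If $i<j$, then summing \eqref{eq:stepx} over $i<k<j$ gives
\[
\tfrac12\norm{x^j-\xi}^2-\tfrac12\norm{x^{i+1}-\xi}^2\le\int_{S_i}^{S_{j-1}}\psi+E .
\]
Replacing $x^{i+1}$ by $x^i$ costs at most $C\sqrt T$, because $\norm{x^{i+1}-x^i}\le Gt_i$. Extending the integral to $[r,s]$ also costs at most $C\sqrt T$. This proves \eqref{eq:trajx}, and \eqref{eq:trajy} is symmetric.
\end{proof}

The next lemma is our main tool. It gives the invariance theorem, and in Section~\ref{sec:examples} it lets us describe all runs by means of a single explicit curve.

\begin{lemma}[Comparison]\label{lem:comparison}
Any two asymptotic trajectories $(z,\phi)$ and $(z',\phi')$ with the same horizons satisfy
\[
\sup_{0\le s\le T_n}\norm{z(s)-z'(s)}=o(\sqrt{T_n})\qquad\text{and}\qquad\frac1{T_n}\int_0^{T_n}(\phi-\phi')\to0 .
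\]
\end{lemma}

\begin{proof}
With $T=T_n$, replace $f$, $X\times Y$, $z(s)$ and $\phi(s)$ by $f(\sqrt T\,\cdot)$, $(X\times Y)/\sqrt T$, $z(Ts)/\sqrt T$ and $\phi(Ts)$. Do the same for the primed trajectory. Take $\bar z$ from \eqref{eq:near} with $\kappa=1$ and rescale it as well.

There are then positive numbers $\epsilon=\epsilon_n\to0$ and a ball of fixed radius, containing $\bar z$ and both curves, with the following properties. Both curves have squared norm at most $C(s+\epsilon)$ at time $s\in[0,1]$. Both satisfy \eqref{eq:traj} with error $\epsilon$ for all $(\xi,\eta)\in X\times Y$ in the ball. All test points below lie in this ball. Assume that $\epsilon<1$, and let $\sqrt\epsilon\le\delta<1$. The constants $C$ will not depend on $n$ or $\delta$.

\emph{Step 1: window averages.} For $s\in[\delta,1]$, let $z_\delta(s)=(x_\delta(s),y_\delta(s))$ and $\phi_\delta(s)$ be the means of $z$ and $\phi$ over $[s-\delta,s]$. Put
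\[
U(s)=\frac1{2\delta}\int_{s-\delta}^s\norm{x(r)-x_\delta(s)}^2dr,\qquad
V(s)=\frac1{2\delta}\int_{s-\delta}^s\norm{y(r)-y_\delta(s)}^2dr .
\]
The functions $z_\delta$, $U$ and $V$ are Lipschitz, and they are differentiable outside a finite set. For every $\xi$,
\[
\frac1{2\delta}\int_{s-\delta}^s\norm{x(r)-\xi}^2dr=\tfrac12\norm{x_\delta(s)-\xi}^2+U(s).
\]
Differentiate this identity and its analogue for $y$. Then apply \eqref{eq:traj} on $[s-\delta,s]$, Jensen's inequality and $\epsilon/\delta\le\delta$. We obtain
\begin{subequations}\label{eq:moll}
\begin{align}
\innp{\dot x_\delta,x_\delta-\xi}+\dot U&\le f(\xi,y_\delta)-\phi_\delta+\delta,\label{eq:mollx}\\
\innp{\dot y_\delta,y_\delta-\eta}+\dot V&\le\phi_\delta-f(x_\delta,\eta)+\delta.\label{eq:molly}
\end{align}
\end{subequations}
Use \eqref{eq:moll} with $(\xi,\eta)=z'_\delta(s)$, and its primed version with $(\xi,\eta)=z_\delta(s)$. In the sum of these four inequalities all function values cancel. Hence
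\[
D=\tfrac12\norm{z_\delta-z'_\delta}^2+U+V+U'+V'
\]
satisfies $\dot D\le4\delta$. The growth bound gives $D(\delta)\le C\delta$, and so
\begin{equation}\label{eq:D}
(\forall s\in[\delta,1])\quad D(s)\le C\delta .
\end{equation}

\emph{Step 2: positions.} Fix $s\in[\delta,1]$. Adding the inequalities \eqref{eq:traj} on $[s-\delta,s]$ and using Jensen's inequality shows that, for all test points,
\[
f(x_\delta(s),\eta)-f(\xi,y_\delta(s))\le C/\delta .
\]
Now add the inequalities \eqref{eq:traj} on $[r,s]$ with the test point $z_\delta(s)$. The integrand is bounded by the last display with $(\xi,\eta)=z(\tau)$. Therefore
\[
\tfrac12\norm{z(s)-z_\delta(s)}^2\le\tfrac12\norm{z(r)-z_\delta(s)}^2+C(s-r)/\delta+2\epsilon .
\]
Average over $r\in[s-\delta^{3/2},s]$. The mean of the first term on the right is at most $\delta^{-1/2}(U(s)+V(s))$. By \eqref{eq:D},
\begin{equation}\label{eq:point}
(\forall s\in[\delta,1])\quad\norm{z(s)-z_\delta(s)}\le C\delta^{1/4},
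\end{equation}
and the same holds for $z'$. Take $\delta=\sqrt\epsilon$. Using \eqref{eq:D} and \eqref{eq:point} on $[\delta,1]$, and the growth bound on $[0,\delta]$, we get
\begin{equation}\label{eq:close}
\sup_{0\le s\le1}\norm{z(s)-z'(s)}\le C\epsilon^{1/8}.
\end{equation}
This is the first assertion.

\emph{Step 3: values.} We now use a much wider window, $\delta=\epsilon^{1/10}$. Add \eqref{eq:mollx} with $\xi=x'_\delta(s)$ to the primed version of \eqref{eq:molly} with $\eta=y_\delta(s)$. The terms $f(x'_\delta,y_\delta)$ cancel, which leaves
\[
\phi_\delta-\phi'_\delta\le\innp{\dot x_\delta,x'_\delta-x_\delta}+\innp{\dot y'_\delta,y_\delta-y'_\delta}-\dot U-\dot V'+2\delta .
\]
Here $\norm{\dot x_\delta},\norm{\dot y'_\delta}\le C/\delta$, and $\norm{z_\delta-z'_\delta}\le C\epsilon^{1/8}$ by \eqref{eq:close}. Integrating, using \eqref{eq:D}, and then exchanging the two trajectories gives
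\begin{equation}\label{eq:values}
\Big|\int_\delta^1(\phi_\delta-\phi'_\delta)\Big|\le C\big(\epsilon^{1/8}/\delta+\delta\big).
\end{equation}
It remains to remove the averaging. We have
\begin{equation}\label{eq:edges}
\int_0^1\phi-\int_\delta^1\phi_\delta=\frac1\delta\int_0^\delta\Big(\int_0^r\phi\Big)dr+\frac1\delta\int_{1-\delta}^1\Big(\int_r^1\phi\Big)dr .
\end{equation}
Testing \eqref{eq:traj} at $\bar z$ and using \eqref{eq:near} yields
\[
\Big|\int_r^s\phi\Big|\le C(s-r)+C\norm{z(s)-z(r)}+\epsilon .
\]
For $r\le\delta$ we have $\norm{z(r)-z(0)}\le C\sqrt\delta$. By \eqref{eq:D} and \eqref{eq:point}, the mean of $\norm{z(1)-z(r)}$ over $r\in[1-\delta,1]$ is at most
\[
\norm{z(1)-z_\delta(1)}+\sqrt{2U(1)+2V(1)}\le C\delta^{1/4}.
\]
So \eqref{eq:edges} is at most $C\delta^{1/4}$ in absolute value, and likewise for $\phi'$. Together with \eqref{eq:values}, this gives $|\int_0^1(\phi-\phi')|\le C\epsilon^{1/40}\to0$.
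\end{proof}

\begin{theorem}\label{thm:invariance}
Assume \eqref{eq:finite} and that $f$ admits a run. Then there is a nonempty closed interval $I(f)\subseteq[d^*,p^*]$ such that, for every run, the set of cluster points of $(A_k)$ is exactly $I(f)$. More precisely, if primes refer to a second run and $m=m(k)$ is defined by $S'_{m-1}\le S_k<S'_m$, then
\[
A_k-A'_{m(k)}\to0 .
\]
In particular, if $(A_k)$ converges for one run, then it converges to the same limit for all runs.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:runs} and~\ref{lem:comparison} with the horizons $(S_k)$. They give $A_k-S_k^{-1}\int_0^{S_k}\phi'\to0$. The last mean lies between $A'_{m-1}$ and $A'_m$, whose difference tends to zero by Lemma~\ref{lem:growth}\ref{g:slow}. Hence $A_k-A'_{m(k)}\to0$. Since $m(k)\to\infty$, every cluster point of $(A_k)$ is a cluster point of $(A'_k)$. By symmetry, the two cluster sets are equal.

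This set lies in $[d^*,p^*]$ by Lemma~\ref{lem:growth}\ref{g:A}. It is a nonempty closed interval because $(A_k)$ is bounded and its increments tend to zero.
\end{proof}

Assumption \eqref{eq:finite} cannot simply be dropped. For $f(x,y)=x+y$ on $\R^2$, the exact iteration gives $A_k=x^0+y^0$ for all $k$.

We turn to $(B_k)$. Put $\theta_k=t_k/S_k$. Then $\theta_k\to0$ and $\theta_k\sim\log(S_k/S_{k-1})$, so $\sum_{i\le k}\theta_i\sim\log S_k\to\infty$.

\begin{theorem}\label{thm:B}
Assume \eqref{eq:finite}. The following statements hold for every run.
\begin{enumerate}
\item\label{B:gap} $\limsup|B_k-A_k|\le\frac49(p^*-d^*)$. In particular, if $p^*=d^*$, then $A_k$ and $B_k$ both converge to this value.
\item\label{B:log} All cluster points of the logarithmic means $\sum_{i\le k}\theta_iB_i\big/\sum_{i\le k}\theta_i$ lie in $[d^*,p^*]$. In particular, if $(B_k)$ converges, then its limit lies in $[d^*,p^*]$.
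\end{enumerate}
\end{theorem}

\begin{proof}
Exchanging the two players and replacing $f$ by $-f$ maps runs to runs. So it suffices to prove the upper bounds.

\ref{B:gap}: This follows from Lemma~\ref{lem:growth}\ref{g:z}--\ref{g:B}.

\ref{B:log}: Put $u_k=y^{k+1}-\hat y_k$, so that $\hat y_k=\hat y_{k-1}+\theta_ku_{k-1}$ for $k\ge1$. Define
\[
\alpha_k=\frac{x^{k+1}}{\sqrt{S_k}},\qquad\beta_k=\frac{\hat y_k}{\sqrt{S_k}},\qquad\gamma_k=\frac{u_k}{\sqrt{S_k}} .
\]
These sequences are bounded by Lemma~\ref{lem:growth}\ref{g:z}. Their increments tend to zero, because $\theta_k\to0$ and $\norm{z^{k+1}-z^k}\le Gt_k$. By Lemma~\ref{lem:growth}\ref{g:A} and~\ref{g:B},
\begin{equation}\label{eq:Bbound}
B_k-p^*\le\tfrac12\big(\norm{\beta_k}^2-\norm{\gamma_k}^2-\norm{\alpha_k}^2\big)+o(1).
\end{equation}

We estimate the mixed value $f(x^k,\hat y_{k-1})$ from both sides. Inequality \eqref{eq:stepy} with $y=\hat y_{k-1}$, and inequality \eqref{eq:sumx} at index $k-1$ with $x=x^k$, give
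\begin{align*}
\tfrac12\norm{u_k+\theta_ku_{k-1}}^2-\tfrac12\norm{u_{k-1}}^2&\le t_k\big(f(z^k)-f(x^k,\hat y_{k-1})\big)+\omega_k,\\
f(x^k,\hat y_{k-1})&\ge A_{k-1}-\tfrac12\norm{\alpha_k}^2-o(1).
\end{align*}
Combine them and divide by $S_k$. Since $\theta_k(f(z^k)-A_{k-1})=A_k-A_{k-1}$ and $S_{k-1}=(1-\theta_k)S_k$, we find
\[
A_k-A_{k-1}\ge\tfrac12\norm{\gamma_k}^2-\tfrac12\norm{\gamma_{k-1}}^2+\theta_k\big(\tfrac32\norm{\gamma_k}^2-\tfrac12\norm{\alpha_k}^2\big)-o(\theta_k)-\frac{\omega_k}{S_k}.
\]
We also have
\[
\norm{\beta_k}^2=(1-\theta_k)\norm{\beta_{k-1}+\theta_k\gamma_{k-1}}^2
=\norm{\beta_{k-1}}^2+\theta_k\big(2\innp{\beta_k,\gamma_k}-\norm{\beta_k}^2\big)+o(\theta_k).
\]
Consider the bounded sequence $W_k=A_k-\frac12\norm{\gamma_k}^2-\norm{\beta_k}^2$. Completing a square, as in the usual proof of Hardy's inequality, we obtain
\[
W_k-W_{k-1}\ge\frac{\theta_k}2\big(\norm{\beta_k}^2-\norm{\gamma_k}^2-\norm{\alpha_k}^2+\norm{\beta_k-2\gamma_k}^2\big)-o(\theta_k)-\frac{\omega_k}{S_k}.
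\]
By \eqref{eq:Bbound}, it follows that $\theta_k(B_k-p^*)\le W_k-W_{k-1}+o(\theta_k)+\omega_k/S_k$. Sum over $k$ and divide by $\sum_{i\le k}\theta_i$, which tends to infinity.
\end{proof}

\section{Counterexamples and lower bounds}\label{sec:examples}

We now show the limits of Theorems~\ref{thm:invariance} and~\ref{thm:B}. Each function below admits runs with $\rho_k=0$ for all positive step sizes that are square summable but not summable. So the examples apply to the exact scheme of \cite{Ouyang}.

\subsection{Toy example with a prescribed interval}

\begin{theorem}\label{thm:interval}
Let $d^*\le l\le u\le p^*$ be real numbers. There is a real-analytic convex-concave function $f$ on $[e,\infty)^2$, with bounded gradient, whose dual and primal values are $d^*$ and $p^*$ and for which $I(f)=[l,u]$.
\end{theorem}

\begin{proof}
Put $b(x)=\sqrt x$ and
\[
a_1(y)=y,\qquad a_2(y)=y^{\frac12+\frac18\sin\log\log y},\qquad a_3(y)=y^{1/4}.
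\]
With $L=\log y\ge1$ and $\zeta=ya_2'/a_2=\frac12+\frac18(\sin\log L+\cos\log L)$, we have $0<\zeta<1$ and
\[
\frac{y^2a_2''}{a_2}=\zeta^2-\zeta+\frac{\cos\log L-\sin\log L}{8L}\le\frac1{32}-\frac14+\frac{\sqrt2}8<0 .
\]
So all four functions are concave, increasing and unbounded, and their logarithmic derivatives are bounded. Let $f_j=f_{a_j,b}$ and
\[
f=d^*+(l-d^*)f_1+(u-l)f_2+(p^*-u)f_3 .
\]
By Fact~\ref{fact:ratio}, $f$ is convex-concave. It has bounded gradient, is nonincreasing in $x$, and is nondecreasing in $y$. Moreover, $\sup_yf(x,y)=p^*$ for every $x$ and $\inf_xf(x,y)=d^*$ for every $y$.

Take any run, and put $R_k=\sqrt{S_k}$ and $R_k^\pm=R_k(\log R_k)^{\pm1}$. For large $k$, Lemma~\ref{lem:growth}\ref{g:z} gives $\hat x_k,\hat y_k\le R_k^+$. Since $R_k^-=o(R_k)$, the inequalities \eqref{eq:sum} with $x=y=R_k^-$ yield
\[
f(R_k^+,R_k^-)-o(1)\le A_k\le f(R_k^-,R_k^+)+o(1).
\]
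At both of these points, $f_1\to1$, $f_3\to0$, and
\[
\log\big(a_2(y)/b(x)\big)=\big(\tfrac18\sin\log\log R_k+o(1)\big)\log R_k .
\]
The sequence $\log\log R_k$ tends to infinity, and its increments tend to zero. Hence $f_2$ tends to $0$ at both points along one subsequence, and to $1$ along another. Thus $\liminf A_k=l$ and $\limsup A_k=u$.
\end{proof}

\subsection{Dependence on the initial point}

Theorem~\ref{thm:invariance} has no analogue for $(B_k)$, even for semialgebraic functions. Let $Y=[1,\infty)$ and
\begin{gather*}
X=\{x\in\R^3: x_2\ge1,\ x_2^2\le x_1,\ 10^{-6}\le x_3\le10^{-4}\},\\
a(y)=\sqrt y,\qquad b(x)=\min\big\{\tfrac12(\sqrt{x_1}+x_2),\ x_2+\sqrt{x_1x_3}\big\}.
\end{gather*}
By Fact~\ref{fact:ratio}, $f=f_{a,b}$ is convex-concave with $d^*=0$ and $p^*=1$.

\begin{theorem}\label{thm:initial}
Let $c\in[10^{-6},10^{-4}]$. Apply \eqref{eq:algorithm} to this function from $x^0=(1,1,c)$ and $y^0=1$, using its gradients and any positive step sizes that are square summable but not summable. This defines a run, and
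\[
A_k\to\frac12,\qquad B_k\to\frac1{1+\sqrt{24}/5+\sqrt c}\,.
\]
\end{theorem}

\begin{proof}
We claim that $x_2^k=(x_1^k)^{1/2}$ and $x_3^k=c$ for all $k$. At a point $(r^2,r,c)$ with $r\ge1$, the first term in $b$ is strictly smaller than the second. So $f$ is differentiable there, with gradient of norm at most $1$. The step before projection leads to $(r^2+\tau/(4r),\,r+\tau/2,\,c)$ for some $\tau>0$. This point satisfies $x_2^2>x_1$ and $x_2>1$. Its projection therefore lies on the parabolic part of the boundary of $X$, and the third coordinate is unchanged. The claim follows by induction, and the sequence is a run.

Let $f_0(x_1,y)=\sqrt y/(\sqrt y+\sqrt{x_1})$. Then $f\ge f_0$ on $X\times Y$, with equality when $x_2=\sqrt{x_1}$. The function $w(s)=\sqrt{1+s/4}$ satisfies
\[
\dot w=\frac1{8w}=\partial_yf_0(w,w)=-\partial_{x_1}f_0(w,w).
\]
Put $x(s)=(w,\sqrt w,c)$, $y(s)=w$ and $\phi=\frac12$. Since $f_0$ is convex-concave, for $(\xi,\eta)\in X\times Y$ we have
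\[
\dot w\,(w-\xi_1)\le f(\xi,y(s))-\tfrac12,\qquad\dot w\,(w-\eta)\le\tfrac12-f(x(s),\eta).
\]
The second coordinate of $x(s)$ contributes only $O(T_n^{3/4})$ to the left side of \eqref{eq:trajx}. So this curve is an asymptotic trajectory for any horizons.

Lemmas~\ref{lem:runs} and~\ref{lem:comparison} give $A_k\to\frac12$ and $x_1^k\sim y^k\sim w_k$, where $w_k=\frac12\sqrt{S_k}$. By the claim, $x_2^k\sim\sqrt{w_k}$. Averaging with the weights $t_i/S_k$ gives
\[
(\hat x_k)_1\sim\hat y_k\sim\tfrac23w_k,\qquad(\hat x_k)_2\sim\tfrac45\sqrt{w_k}.
\]
With $c_0=\frac45\sqrt{3/2}=\sqrt{24}/5$, it follows that $b(\hat x_k)/a(\hat y_k)\to\min\{\frac12(1+c_0),\,c_0+\sqrt c\}$. The second number is the smaller one, since $c_0<0.98$ and $\sqrt c\le0.01$.
\end{proof}

\subsection{Values outside the duality gap}

The logarithmic means in Theorem~\ref{thm:B}\ref{B:log} cannot be replaced by $B_k$ itself, and Theorem~\ref{thm:B}\ref{B:gap} is sharp up to a factor smaller than $3$.

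\begin{theorem}\label{thm:overshoot}
In Example~\ref{ex:game}, let $\nu$ be the counting measure on $\{n!:n\ge1\}$. Then every run on $f_\nu$ satisfies
\[
\limsup_{k\to\infty}B_k\ge\frac1{2\pi}=p^*+\frac{p^*-d^*}{2\pi}.
\]
\end{theorem}

\begin{proof}
Write $\lambda_n=n!$ and identify $L^2(\nu)$ with $\ell^2$, with unit vectors $e_n$. Then
\[
f_\nu(x,y)=\sum_{m\ge1}\frac{x_m}{\lambda_m}\,q\Big(\frac y{\lambda_m}\Big).
\]
If $x\in X$ and $\norm x=O(\lambda_n)$, then the terms with $m>n$ sum to $O(1/n)$ by the Cauchy--Schwarz inequality. The terms with $m<n$ sum to at least $-1$, and they are nonnegative if $y\ge\lambda_{n-1}$. For such $x$, we thus have
\begin{equation}\label{eq:onescale}
f_\nu(x,y)\ge\frac{x_n}{\lambda_n}\,q\Big(\frac y{\lambda_n}\Big)-1_{\{y<\lambda_{n-1}\}}-O(1/n).
\end{equation}

Fix a run. Since $t_k\to0$, there are indices $k_n$ with $T_n:=S_{k_n}\sim2\pi\lambda_n^2$. On $[0,T_n]$, consider the following curve, which travels along a half circle and then rests:
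\[
\sigma=\min\{s/\lambda_n^2,\pi\},\qquad x(s)=\lambda_n\sin\sigma\;e_n,\qquad y(s)=\lambda_n(1-\cos\sigma).
\]
Put $\phi(s)=f_\nu(z(s))=-\sin\sigma\cos\sigma$. We have $\norm{z(s)}^2=2\lambda_n^2(1-\cos\sigma)\le2s$. For $s<\pi\lambda_n^2$ and $(\xi,\eta)\in X\times Y$,
\begin{align*}
\innp{\dot x,x-\xi}&=\frac{\xi_n}{\lambda_n}\,q\Big(\frac y{\lambda_n}\Big)-\phi,\\
\dot y\,(y-\eta)&=\phi-\Big(\frac\eta{\lambda_n}-1\Big)\sin\sigma\le\phi-f_\nu(x,\eta).
\end{align*}
For $s>\pi\lambda_n^2$, the first line holds with $\le$ in place of $=$, because $\xi_n\ge0$ and $q(2)=1$. All terms in the second line are then zero.

The set of times at which $y(s)<\lambda_{n-1}$ has length $O(\lambda_n^2/\sqrt n)=o(T_n)$. Integrating the two lines and using \eqref{eq:onescale} at $\xi$, we see that the curve is an asymptotic trajectory with horizons $(T_n)$.

By Lemmas~\ref{lem:runs} and~\ref{lem:comparison}, $\hat z_{k_n}$ is within $o(\lambda_n)$ of the mean of the curve over $[0,T_n]$. That is,
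\[
\hat x_{k_n}=\frac{\lambda_n}\pi\,e_n+o(\lambda_n),\qquad\hat y_{k_n}=\frac32\lambda_n+o(\lambda_n).
\]
Now \eqref{eq:onescale} gives $B_{k_n}\ge\frac1\pi\,q(\frac32)-o(1)=\frac1{2\pi}-o(1)$.
\end{proof}

\subsection{Comparison with Tikhonov regularization}\label{sec:tikhonov}

For $\mu>0$, define
\[
v(\mu)=\inf_{x\in X}\sup_{y\in Y}\Big(f(x,y)+\frac\mu2\norm x^2-\frac\mu2\norm y^2\Big).
\]
Solving this problem amounts to taking one implicit step of size $1/\mu$ from the origin. As $I(f)$ does not depend on the step sizes, one might expect it to be the cluster set of $v(\mu)$ as $\mu\to0$. This is false even when both sets are single points.

\begin{theorem}\label{thm:tikhonov}
In Example~\ref{ex:game}, let $d\nu=d\lambda/\lambda$. Then $A_k\to-\frac18$ for every run on $f_\nu$, whereas $v(\mu)=-\frac1{\sqrt{12}}$ for all $0<\mu\le\frac1{\sqrt{12}}$.
\end{theorem}

\begin{proof}
For $y>0$, $j\ge1$ and a continuous function $\chi$ that vanishes on $[y,\infty)$, a substitution gives
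\begin{equation}\label{eq:subst}
\int\lambda^{-j}\chi(y/\lambda)\,d\nu=y^{-j}\int_0^\infty r^{j-1}\chi(r)\,dr .
\end{equation}
For $s\ge3$, define
\[
y(s)=\frac{\sqrt{3s}}2,\qquad x(s)(\lambda)=\frac s\lambda\Big(1-\frac{2y(s)}{3\lambda}\Big)_+ .
\]
Since $y(s)\ge\frac32$, formula \eqref{eq:subst} applies and gives
\[
\int\frac{x(s)}\lambda\,d\nu=\frac{3s}{8y^2}=\frac12,\qquad
\int\frac{x(s)}{\lambda^2}\,d\nu=\frac{9s}{32y^3}=\frac3{8y}=\dot y .
\]
Hence $x(s)\in X$. As $0\le x(s)(\lambda)\le s/\lambda$, we also have $\norm{x(s)}^2\le s/2$.

On the support of $x(s)$ we have $y/\lambda\le\frac32$, so $q(y/\lambda)=y/\lambda-1$ there. Therefore
\[
\phi(s):=f_\nu(z(s))=y\dot y-\tfrac12=-\tfrac18,\qquad
(\forall\eta\in Y)\quad f_\nu(x(s),\eta)\le\phi(s)+\dot y\,(\eta-y).
\]
Integrating the last inequality gives \eqref{eq:trajy} with no error.

Next, fix $\lambda$. While $y/\lambda<\frac32$, we have $\partial_sx=-q(y/\lambda)/\lambda$. Afterwards $x=0$ and $q(y/\lambda)>0$. In both cases, for $\xi\in X$,
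\[
\partial_s\,\tfrac12\big(x(s)(\lambda)-\xi(\lambda)\big)^2\le\frac{q(y/\lambda)}\lambda\big(\xi(\lambda)-x(s)(\lambda)\big).
\]
Integrating in $s$ and with respect to $\nu$ gives \eqref{eq:trajx} with no error. The curve is continuous in $L^2(\nu)$ because $|\partial_sx|\le1/\lambda$. So $s\mapsto z(s+3)$, with $\phi=-\frac18$, is an asymptotic trajectory for any horizons. Lemmas~\ref{lem:runs} and~\ref{lem:comparison} give $A_k\to-\frac18$.

For the regularized problem, define $y_\mu\ge1$ by $\mu y_\mu^2=1/\sqrt{12}$, and put
\[
x_\mu(\lambda)=\frac{(1-y_\mu/\lambda)_+}{\mu\lambda}.
\]
By \eqref{eq:subst},
\[
\int\frac{x_\mu}\lambda\,d\nu=\frac1{6\mu y_\mu^2}=\frac2{\sqrt{12}},\qquad
\int\frac{x_\mu}{\lambda^2}\,d\nu=\frac1{12\mu y_\mu^3}=\mu y_\mu,\qquad
\mu\norm{x_\mu}^2=\frac1{12\mu y_\mu^2}=\mu y_\mu^2 .
\]
The first identity shows that $x_\mu\in X$. For $y=y_\mu$, the function $x_\mu$ minimizes the regularized integrand over $x(\lambda)\ge0$ at every $\lambda$. For $x=x_\mu$, the second identity says that the derivative in $y$ of the concave regularized function vanishes at $y_\mu$. So $(x_\mu,y_\mu)$ is a saddle-point of the regularized problem. By the third identity the two penalties cancel, and
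\[
v(\mu)=f_\nu(x_\mu,y_\mu)=\mu y_\mu^2-\frac2{\sqrt{12}}=-\frac1{\sqrt{12}}.\qedhere
\]
\end{proof}

\subsection{A lower bound for all first-order methods}

Let $\mathcal F$ be the class of functions $f_{a,b}$ on $\R_+^2$ for which $a$ and $b$ are concave and continuously differentiable, $a(0)=b(0)=1$, and $0<a',b'\le1$. All these functions are $1$-Lipschitz. By a \emph{first-order method} we mean a possibly randomized procedure that outputs real numbers $v_1,v_2,\dots$, each after finitely many evaluations of $(f,\nabla f)$ at adaptively chosen points of $\R_+^2$.

\begin{theorem}\label{thm:all}
Suppose that a first-order method satisfies $v_k\to p^*$ in probability for every $f\in\mathcal F$ with $p^*=d^*$. Then there is $f\in\mathcal F$ with $d^*=0$ and $p^*=1$ on which, almost surely, both $0$ and $1$ are cluster points of $(v_k)$. In particular, no first-order method converges in probability to $p^*$ on all of $\mathcal F$, and the same is true for $d^*$.
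\end{theorem}

\begin{proof}
A function $a$ as above can be modified on $[r,\infty)$ in two ways without losing its properties. We can use the unbounded continuation $s\mapsto a(r)+a'(r)(s-r)$, or the bounded continuation $s\mapsto a(r)+a'(r)(1-e^{r-s})$.

Start with $a_0(s)=b_0(s)=1+s$ and $r_0=k_0=0$. For odd $n$, obtain $a_n$ from $a_{n-1}$ by the unbounded continuation at $r_{n-1}$, and $b_n$ from $b_{n-1}$ by the bounded one. For even $n$, do the opposite. By Fact~\ref{fact:ratio}, $f_{a_n,b_n}$ has no duality gap. Its value $c_n$ is $1$ for odd $n$ and $0$ for even $n$.

By hypothesis, we can choose $k_n>k_{n-1}$, and then $r_n\ge r_{n-1}+1$, so that the following event has probability at least $1-2^{-n}$: on $f_{a_n,b_n}$, the output satisfies $|v_{k_n}-c_n|\le1/n$, and all queries that precede it lie in $[0,r_n]^2$. Enlarge $r_n$ so that the unbounded one of $a_n$ and $b_n$ is at least $n$ at $r_n$.

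The pointwise limits $a$ and $b$ agree with $a_n$ and $b_n$ on $[0,r_n]$, and both are unbounded. Hence $f_{a,b}\in\mathcal F$ has $d^*=0$ and $p^*=1$. Use the same random seed for all the functions. On the $n$th event, the method behaves identically on $f_{a,b}$ and $f_{a_n,b_n}$ up to the output $v_{k_n}$. By the Borel--Cantelli lemma, almost surely all but finitely many of these events occur.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For continuous convex-concave functions with finite primal and dual values, both convergence theorems of \cite{Ouyang} extend to all problems without a duality gap, and both can fail when there is one. The averaged values $A_k$ still describe an invariant $I(f)$ of the problem and its Hilbert norms. This invariant can be any closed subinterval of $[d^*,p^*]$, and it need not agree with the Tikhonov limit. The values $B_k$ at the averaged iterates can depend on the initial point and can exceed $p^*$ by a fixed fraction of the gap, although their logarithmic means approach $[d^*,p^*]$.

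We have not determined the best constant, between $\frac1{2\pi}$ and $\frac49$, for this excess. The examples in Theorems~\ref{thm:overshoot} and~\ref{thm:tikhonov} are infinite-dimensional, and we leave open whether the same behavior occurs for Lipschitz functions in finite dimension.

\begin{thebibliography}{99}

\bibitem{Benilan} Ph.~B\'enilan. \emph{\'Equations d'\'evolution dans un espace de Banach quelconque et applications}. Th\`ese, Universit\'e Paris XI, Orsay, 1972.

\bibitem{Bruck} R.~E. Bruck. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. \emph{J. Math. Anal. Appl.}, 61:159--164, 1977.

\bibitem{Kruzhkov} S.~N. Kruzhkov. First order quasilinear equations in several independent variables. \emph{Math. USSR-Sb.}, 10:217--243, 1970.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar. Subgradient methods for saddle-point problems. \emph{J. Optim. Theory Appl.}, 142:205--228, 2009.

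\bibitem{Ouyang} H.~Ouyang. Alternating subgradient methods for convex-concave saddle-point problems. arXiv:2305.15653, 2023.

\bibitem{PS} J.~Peypouquet and S.~Sorin. Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. \emph{J. Convex Anal.}, 17:1113--1163, 2010.

\bibitem{RLY} E.~K. Ryu, Y.~Liu, and W.~Yin. Douglas--Rachford splitting and ADMM for pathological convex optimization. \emph{Comput. Optim. Appl.}, 74:747--778, 2019. arXiv:1801.06618.

\bibitem{TLMO} T.~Tsuchiya, B.~F. Louren\c co, M.~Muramatsu, and T.~Okuno. A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. \emph{Math. Program.}, 200:531--568, 2023. arXiv:1912.09696.

\bibitem{Vigeral} G.~Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dyn. Games Appl.}, 3:172--186, 2013.

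\bibitem{Wald} A.~Wald. Generalization of a theorem by v.~Neumann concerning zero sum two person games. \emph{Ann. of Math.}, 46:281--286, 1945.

\bibitem{Ziliotto} B.~Ziliotto. A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games. \emph{Math. Oper. Res.}, 41:1522--1534, 2016.

\end{thebibliography}

\end{document}
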